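# A SHORT PROOF OF THE 1/2-APPROXIMATION THEOREM FOR MAXIMIN CLUSTERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the search for two disjoint clusters of bounded scatter such that the smaller one is as large as possible. Khandeev and Neshchadim showed that an exact algorithm for one cluster yields a 1/2-approximation for two, and derived fast algorithms for three kinds of cluster centers. We give a shorter, self-contained proof of these results. The idea is to ask first only that the two clusters be *distinct*, and then to delete each common point from the currently larger cluster. One counting inequality gives the ratio. No parity cases arise, and the three applications need no search over the cluster size. For two of them, the argument also removes the logarithmic term from the running time.

**Keywords:** Clustering, max-min problem, bounded scatter, approximation algorithm, relaxation.

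**MSC:** 90C27, 90C59.

## 1. INTRODUCTION

This paper concerns the extraction of two large homogeneous groups from a finite set of points that may contain outliers. A group counts as homogeneous if the sum of the distances from its points to its center is within a given bound.

The problem is NP-hard, and fast algorithms with approximation ratio 1/2 were obtained by Khandeev and Neshchadim [1]. Our purpose is to prove their result more simply, with no loss in generality, accuracy or running time.

## 2. PROBLEM STATEMENTS AND KNOWN RESULTS

For a finite set $\mathcal C\subset\mathbb R^d$ and a point $z\in\mathbb R^d$, write

$$F(\mathcal C,z)=\sum_{y\in\mathcal C}\|y-z\|_2 .$$

The centroid (arithmetic mean) of a non-empty set $\mathcal C$ is denoted by $\bar y(\mathcal C)$. As in [1], operations on real numbers have unit cost.

**Definition 1.** *A scatter function is a non-negative function $\mathcal F$ on finite subsets of $\mathbb R^d$ such that $\mathcal C'\subseteq\mathcal C$ implies $\mathcal F(\mathcal C')\le\mathcal F(\mathcal C)$.*

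**Problem CLUSTER.** *Given* an $N$-element set $\mathcal Y\subset\mathbb R^d$, scatter functions $\mathcal F_1,\mathcal F_2$ and a bound $A\ge0$. *Find* disjoint non-empty sets $\mathcal C_1,\mathcal C_2\subseteq\mathcal Y$ that maximize $\min(|\mathcal C_1|,|\mathcal C_2|)$ subject to $\mathcal F_i(\mathcal C_i)\le A$, $i=1,2$.

The following statement collects the main results of [1] (Propositions 7–9, 11, 13 and 16 there).

**Theorem 2.** *Suppose that, for $i=1,2$, any $\mathcal X\subseteq\mathcal Y$ and any $M\le|\mathcal X|$, an $M$-element subset of $\mathcal X$ minimizing $\mathcal F_i$ can be found, together with its scatter, in time $\mathcal O(T(N))$. Here $T(N)\ge N$ includes reading the input. Then problem CLUSTER has a $\frac12$-approximation algorithm with running time $\mathcal O(T(N)\log N)$. Moreover, the ratio $\frac12$ is attainable in time*

1. *$\mathcal O(N(d+\log N))$ for fixed centers $z_1,z_2$, where $\mathcal F_i(\mathcal C)=F(\mathcal C,z_i)$;*
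2. *$\mathcal O(N^2(d+\log N))$ for centers from the input set, where $\mathcal F_i(\mathcal C)=\min_{u\in\mathcal Y}F(\mathcal C,u)$;*
3. *$\mathcal O(N\log N)$ for geometric centers and $d=1$, where $\mathcal F_i(\mathcal C)=F(\mathcal C,\bar y(\mathcal C))$.*

Slower algorithms with the same ratio appeared in [2]. All three cases are NP-hard already on the line [3]. Later papers treat several clusters [4] and pseudo-polynomial algorithms [5]. We compare our argument with the one in [1], which is the simplest we know.

That argument fixes a target size and chooses the clusters one after the other, trying both orders. It handles even and odd optima separately, the odd case by nested arguments by contradiction. It then analyzes a binary search over the target size, and the applications keep precomputed orderings to speed up that search. The case of centroids also relies on an exchange inequality and a one-cluster algorithm from [2].

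From [1, 2] we retain the notion of a scatter function, the plan of reducing to one cluster, and the use of nearest or consecutive points to build that cluster. Dividing an overlap between two claimants is a familiar device in fair division; see [6] for fair division of set systems closed under taking subsets. What we add is the relaxation of "disjoint" to "distinct" (Section 3) and a treatment of centroids by one triangle inequality (Section 6).

Section 3 proves the general part of Theorem 2, and Sections 4–6 prove items 1–3. The proof of the theorem uses no cited result.

## 3. GENERALIZED PROBLEM

Call a set $\mathcal C\subseteq\mathcal Y$ *$i$-admissible* if it is empty or $\mathcal F_i(\mathcal C)\le A$. Every subset of an $i$-admissible set is $i$-admissible. Let $M^*$ be the optimal value of problem CLUSTER, with $M^*=0$ if there is no feasible solution.

Our one-cluster problem fixes the scatter bound and maximizes the size.

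**Problem LARGEST$_i(\mathcal X)$.** *Given* $\mathcal X\subseteq\mathcal Y$. *Find* an $i$-admissible subset of $\mathcal X$ of maximum cardinality.

> **Algorithm $\mathcal B$**
>
> **Input:** $\mathcal Y$, $\mathcal F_1$, $\mathcal F_2$, $A$.
>
> **1:** For $i=1,2$, let $\mathcal C_i$ be a solution to LARGEST$_i(\mathcal Y)$.
>
> **2:** If $\mathcal C_1=\mathcal C_2\neq\emptyset$, pick a point $p$ of this set and let $\mathcal U_i$ be a solution to LARGEST$_i(\mathcal Y\setminus\{p\})$, $i=1,2$. For one index $j$ maximizing $|\mathcal U_j|$, replace $\mathcal C_j$ by $\mathcal U_j$.
>
> **3:** Take the points of $\mathcal C_1\cap\mathcal C_2$ one at a time, and delete each from the currently larger of $\mathcal C_1,\mathcal C_2$ (from either one in case of a tie). Return $\mathcal C_1,\mathcal C_2$.

**Proposition 3.** *Algorithm $\mathcal B$ returns disjoint sets $\mathcal C_1,\mathcal C_2$ such that $\mathcal C_i$ is $i$-admissible and $|\mathcal C_i|\ge M^*/2$, $i=1,2$.*

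*Proof.* Disjointness and admissibility hold by construction. For the sizes, we may assume that $M^*\ge1$.

After Step 1, both sets have at least $M^*$ points. Step 2 preserves this: the two optimal clusters are disjoint, so one of them misses $p$, and therefore $|\mathcal U_j|\ge M^*$. Thus Step 3 starts with two *distinct* sets of size at least $M^*$, whose union has at least $M^*+1$ points.

Step 3 never changes the union. Hence, just before each deletion,

$$|\mathcal C_1|+|\mathcal C_2|=|\mathcal C_1\cup\mathcal C_2|+|\mathcal C_1\cap\mathcal C_2|\ge M^*+2 .$$

The larger set therefore has at least $M^*/2+1$ points before the deletion, and at least $M^*/2$ after it. □

In particular, the output contains an empty set exactly when the instance is infeasible.

**Proposition 4.** *Algorithm $\mathcal B$ solves at most four instances of LARGEST and makes $\mathcal O(N)$ further operations. Under the hypothesis of Theorem 2, it runs in time $\mathcal O(T(N)\log N)$.*

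*Proof.* The first claim is clear when sets are stored as characteristic vectors. The sizes of the $i$-admissible subsets of $\mathcal X$ form an interval $\{0,\dots,m\}$, and a size $M\ge1$ belongs to it exactly when the least scatter of an $M$-element subset is at most $A$. So bisection solves LARGEST$_i(\mathcal X)$ in time $\mathcal O(T(N)\log N)$. □

This proves the general part of Theorem 2. The next remark is not needed for the theorem. It shows that the observation behind Step 2 also gives the ratio of the particular algorithm of [1].

**Remark 5.** For a size $k\le N/2$, that algorithm takes a $k$-set $\mathcal P_i\subseteq\mathcal Y$ minimizing $\mathcal F_i$, and then a $k$-set in $\mathcal Y\setminus\mathcal P_i$ minimizing $\mathcal F_{3-i}$. It accepts $k$ if both sets are admissible for $i=1$ or for $i=2$.

Let $1\le k\le(M^*+1)/2$. Then $k\le M^*$, so each $\mathcal P_i$ is $i$-admissible. If $\mathcal P_1$ and $\mathcal P_2$ are disjoint, then $k$ is accepted. If they share a point, some optimal cluster $\mathcal C_j^*$ misses it, so

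$$|\mathcal C_j^*\setminus\mathcal P_{3-j}|\ge M^*-(k-1)\ge k,$$

and $k$ is accepted with $i=3-j$. For $M^*\ge1$, the binary search of [1] returns an accepted size $k$ such that $k+1$ is not accepted. Hence $k+1>(M^*+1)/2$, that is, $2k\ge M^*$.

## 4. ALGORITHM FOR FIXED CENTERS

### 4.1. One-cluster problem

**Proposition 6.** *For the scatter function $F(\cdot,z)$, problem LARGEST is solvable in time $\mathcal O(N(d+\log N))$.*

*Proof.* Sort $\mathcal X$ by distance to $z$ and return the longest prefix whose distances sum to at most $A$. This is optimal because each prefix has the least scatter among the subsets of its size. □

### 4.2. Two-cluster problem

Propositions 3, 4 and 6 give item 1 of Theorem 2.

**Remark 7.** The time can be reduced to $\mathcal O(Nd)$. The element of any given rank among $n$ numbers can be found in $\mathcal O(n)$ time [7], so sorting can be replaced by the halving technique known from the knapsack problem [8].

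Compute the distances and start with budget $A$. While $n\ge2$ candidate points remain, select the nearest $\lfloor n/2\rfloor$ of them, breaking ties by index. If their total distance fits the budget, accept them, subtract that total from the budget, and continue with the other candidates. Otherwise, continue with the selected points only. Accept the last candidate if it fits. This finds the longest admissible prefix in $\mathcal O(N+N/2+\cdots)=\mathcal O(N)$ further operations.

## 5. ALGORITHM FOR CENTERS FROM THE INPUT SET

### 5.1. One-cluster problem

**Proposition 8.** *The function $\min_{u\in\mathcal Y}F(\cdot,u)$ is a scatter function, and problem LARGEST for it is solvable in time $\mathcal O(N^2(d+\log N))$.*

*Proof.* A minimum of monotone functions is monotone. A set is admissible exactly when it is admissible for some fixed center $u\in\mathcal Y$. Apply Proposition 6 to $\mathcal X$ with each $u\in\mathcal Y$, and keep the largest of the $N$ sets together with its center. □

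### 5.2. Two-cluster problem

Propositions 3, 4 and 8 give item 2 of Theorem 2. The stored centers remain valid when points are deleted in Step 3. With Remark 7, the running time becomes $\mathcal O(N^2d)$.

## 6. ALGORITHM FOR GEOMETRIC CENTERS

### 6.1. One-cluster problem

Let $d=1$. Put $G(\mathcal C)=F(\mathcal C,\bar y(\mathcal C))$ and $G(\emptyset)=0$. For $t\in\mathbb R$, define the one-sided sums

$$L(\mathcal C,t)=\sum_{y\in\mathcal C,\ y\le t}(t-y),\qquad R(\mathcal C,t)=\sum_{y\in\mathcal C,\ y>t}(y-t).$$

Let $x_1\le\dots\le x_n$ be the points of $\mathcal X$. A *window* is a set of these points with consecutive indices. The optimality of windows was established in [2]. The following proof gives it together with the monotonicity of $G$.

**Proposition 9.** *$G$ is a scatter function. For each non-empty $\mathcal C\subseteq\mathcal X$, there is a window $\mathcal W$ with $|\mathcal W|=|\mathcal C|$ and $G(\mathcal W)\le G(\mathcal C)$.*

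*Proof.* Fix a non-empty set $\mathcal C$ and let $t=\bar y(\mathcal C)$, so that $L(\mathcal C,t)=R(\mathcal C,t)=G(\mathcal C)/2$. For any non-empty set $\mathcal W$, write $L=L(\mathcal W,t)$ and $R=R(\mathcal W,t)$. Since $R-L=|\mathcal W|(\bar y(\mathcal W)-t)$, the triangle inequality gives

$$G(\mathcal W)\le\sum_{y\in\mathcal W}|y-t|+|\mathcal W|\,|t-\bar y(\mathcal W)|=L+R+|R-L|=2\max(L,R).$$

So $G(\mathcal W)\le G(\mathcal C)$ whenever passing from $\mathcal C$ to $\mathcal W$ increases neither one-sided sum at $t$.

This condition holds if $\mathcal W\subseteq\mathcal C$, which proves monotonicity. Now let $\mathcal C\subseteq\mathcal X$ have $a$ points that are at most $t$ and $b$ points greater than $t$. Let $q$ be the last index with $x_q\le t$. The window $\mathcal W=\{x_{q-a+1},\dots,x_{q+b}\}$ consists of the $a$ and $b$ points of $\mathcal X$ nearest to $t$ on the respective sides, so it also satisfies the condition. □

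**Proposition 10.** *For the scatter function $G$, problem LARGEST is solvable in time $\mathcal O(N\log N)$.*

*Proof.* By Proposition 9, it suffices to find a longest admissible window. Sort $\mathcal X$ and set $m=0$. For $r=1,\dots,n$, test the window $\{x_{r-m},\dots,x_r\}$. If it is admissible, store it and increase $m$ by one.

By induction, after step $r$ the number $m$ is the greatest length of an admissible window within $x_1,\dots,x_r$. Indeed, an admissible window that beats the previous record must end at $x_r$. It beats the record by exactly one, since deleting $x_r$ leaves an admissible window.

To perform the tests, compute the sums $s_k=x_1+\dots+x_k$ once, with $s_0=0$. The window $\{x_l,\dots,x_r\}$ has centroid $t=(s_r-s_{l-1})/(r-l+1)$. Bisection finds the last index $q\in[l,r]$ with $x_q\le t$. The scatter of the window is twice its left sum, namely

$$2\bigl((q-l+1)\,t-s_q+s_{l-1}\bigr).$$

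Thus each of the $n$ tests takes $\mathcal O(\log N)$ time. □

### 6.2. Two-cluster problem

Since $G$ is a scatter function, Propositions 3, 4 and 10 give item 3. The proof of Theorem 2 is complete.

## 7. CONCLUSION

The ratio 1/2 follows from two facts: any given point is missed by one of the optimal clusters, and two distinct sets of size at least $M^*$ contain disjoint subsets of size at least $M^*/2$. Together with elementary one-cluster algorithms, these facts give all the approximation and running-time guarantees of [1].

The concluding section of [1] raises the question of whether the same accuracy can be reached faster than by sorting. The bounds $\mathcal O(Nd)$ and $\mathcal O(N^2d)$ answer it affirmatively for the first two kinds of centers. We do not know whether linear time is possible for centroids on the line. All our claims concern the worst case, and on particular inputs the algorithm of [1] may return larger clusters than Algorithm $\mathcal B$.
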